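# The First-Order Cost of Trading Calendars for Multidimensional Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an investor with small proportional transaction costs loses if each asset can be traded only on its own equally spaced dates, while trade sizes are chosen optimally. We work with the long-run tracking problem that describes the leading-order loss. The number of assets and their correlations are arbitrary, provided returns and displacements have nonsingular covariance matrices. As the spacings tend to zero in a fixed market, the additional loss is asymptotically linear in the spacings and independent of how the calendars are staggered. Its coefficients sum to an explicit trace, although the no-trade region is unknown. The main step is to prove that the corners of this region carry no trading volume.

**Mathematics Subject Classification:** 91G10, 93E20, 35R35.

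**JEL Classification:** G11.

**Keywords:** transaction costs, trading calendars, multiple assets, singular control

## 1 Introduction

Many portfolios are traded on a calendar. Ekren, Liu and Muhle-Karbe [8] determine the best trading frequency for an investor with small proportional costs who returns to her frictionless target on every trading date. With a single risky asset, her loss exceeds that of the optimal no-trade interval by the factor $(12/\pi)^{1/3}$.

This comparison mixes two restrictions, one on the dates of the trades and one on their size. We isolate the first. *What does the calendar itself cost, if every asset has its own dates and the investor trades optimally on them?*

With several correlated assets, neither the constrained nor the unconstrained problem has a known explicit solution. Nevertheless, their difference can be determined to first order in the spacings $h_1,\dots,h_m$ of the dates. We do this for the leading-order problem with frozen coefficients. Its data are the risk aversion $\gamma$, the return covariance $\Sigma$, and the matrix $\beta$ of [8], which drives the displacement from the target. We assume that $\Sigma$ and $\beta\beta^\top$ are nonsingular.

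First, the calendar costs $\frac14\sum_i\vartheta_ih_i+o(\max_ih_i)$, with positive coefficients satisfying
$$\vartheta_1+\dots+\vartheta_m=\tfrac\gamma2\operatorname{tr}(\beta^\top\Sigma\beta).$$
The calendars do not interact at this order, however strongly the assets are correlated. In particular, nothing is gained by synchronizing or staggering them. For equal spacings, the cost is one half of the discretization error in [8].

Second, if each trading date carries a small fee, this yields asymptotically optimal frequencies asset by asset. For a common calendar, the optimal frequency is fully explicit.

Third, we show that the limiting trading volume of the unconstrained problem is carried by the smooth faces of the no-trade region, where exactly one asset is at its trading threshold. This is what makes the expansion additive, and it is the hard part of the proof.

The cost of discrete trading without transaction costs is studied in [16]. The closest work with both frictions is that of Gang and Choi [11], who obtain joint asymptotics for one risky asset and Poisson trading dates. Our analysis near a single face builds on the classical continuity correction of Chernoff [7]; see also [2].

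The unconstrained multidimensional problem is derived in [14, 4]. Possamaï, Soner and Touzi [14] construct a $C^{1,1}$ corrector and leave the free boundary aside. Corners of no-trade regions are exhibited in [5], and [6] is a recent study of the regularity of such value functions. For reflected Brownian motion in an orthant, Reiman and Williams [15] prove that the pushing processes do not charge the edges. We are not aware of a corresponding result for the free boundary considered here, whose shape near the corners is unknown.

Our proof borrows three ideas from analysis: Bernstein's method, higher integrability in the spirit of Meyers [13], and the observation behind [18] that a nonzero symmetric trace-free matrix cannot have rank one. The reduction of a single face to an obstacle problem is classical; compare [17].

Section 2 sets up the model, Section 3 states the results, and Section 4 discusses examples. The proofs are in Appendix A.

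**Notation.** We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual norms on $\mathbb R^m$, and $e_i$ for the unit vectors. The vector $x_{-i}$ is $x$ without its $i$-th coordinate, and $z_\pm=\max(\pm z,0)$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Model

### 2.1 Market

In [8], there are $m$ risky assets and a proportional cost $\varepsilon$. Between trades, the difference between the target weights and the actual weights has, to leading order, the diffusion matrix $\beta$. Performance is reduced by the costs paid and, at rate $\frac\gamma2x^\top\Sigma x$, by a displacement $x$.

The leading-order problem is obtained by measuring displacement in units of $\varepsilon^{1/3}$, measuring time in units of $\varepsilon^{2/3}$, and freezing $\beta$ and $\Sigma$; see [14, 4]. We take this problem as our starting point, and all results refer to it.

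**Assumption 2.1.** $\gamma>0$, and the $m\times m$ matrices $\Sigma$ and $\beta\beta^\top$ are positive definite.

This assumption is in force throughout. We set
$$Q=\gamma\Sigma,\qquad q(x)=\tfrac12x^\top Qx,\qquad f(x)=Qx,\qquad \mathcal A\varphi=\tfrac12\operatorname{tr}(\beta^\top D^2\varphi\,\beta).$$

### 2.2 Continuous Trading

**Definition 2.2.** A *strategy* consists of a square-integrable initial displacement $X_0$ and an adapted càdlàg process $L$ of finite variation with $L_0=0$, on a filtered space with a Brownian motion $B$. The displacement $X_t=X_0+\beta B_t-L_t$ must satisfy $\mathbb E|X_T|=o(T)$. The *total cost* is
$$J(L)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^Tq(X_t)\,dt+\operatorname{Vol}_T\Big],$$
where $\operatorname{Vol}_T$ is the sum of the total variations of $L^1,\dots,L^m$ on $[0,T]$.

We denote the infimum of $J$ by $\lambda_0$.

### 2.3 Introducing Calendars

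**Definition 2.3.** A *calendar* $\mathcal T$ assigns to each asset $i$ the dates $t_i,t_i+h_i,t_i+2h_i,\dots$, where $0<t_i\le h_i$. Its *mesh* is $h=\max_ih_i$. We write $\lambda(\mathcal T)$ for the infimum of $J$ over strategies in which each $L^i$ changes only on the dates of asset $i$.

The rule in [8] uses common dates and resets $X$ to zero on each of them. Its cost is
$$\sqrt{\frac2{\pi h}}\,\sum_{i=1}^m|\beta^\top e_i|+\frac\gamma4\operatorname{tr}(\beta^\top\Sigma\beta)\,h,\tag{2.1}$$
which is the integrand in [8, Theorem 3.4].

## 3 Main Results

We begin with the objects that describe the unconstrained optimum.

**Proposition 3.1.** *There are a convex function $u\in C^{1,1}_{\rm loc}(\mathbb R^m)$, a probability measure $\rho$, and finite signed measures $\nu=(\nu^1,\dots,\nu^m)$ with the following properties.*

*(i) $\|\nabla u\|_\infty\le1$, and $s:=\mathcal Au+q-\lambda_0$ is nonnegative. Moreover, $s=0$ on the no-trade region $NT:=\{\|\nabla u\|_\infty<1\}$, which is bounded.*

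*(ii) There are feedback strategies $dL=b_\delta(X)dt$ with stationary laws $\rho_\delta$, whose costs tend to $\lambda_0$, such that $\rho_\delta\to\rho$ and $b_\delta\rho_\delta\to\nu$ weakly. The positive and negative parts of $\nu^i$ are carried by $\{\partial_iu=1\}$ and $\{\partial_iu=-1\}$. With $|\nu|=\sum_i|\nu^i|$,*
$$\lambda_0=\int q\,d\rho+|\nu|(\mathbb R^m),\qquad\int\mathcal A\varphi\,d\rho=\int\nabla\varphi\cdot d\nu\quad(\varphi\in C_c^\infty).\tag{3.1}$$

*(iii) The numbers $\vartheta_i:=\int f_i\,d\nu^i$ satisfy*
$$\sum_{i=1}^m\vartheta_i=\frac\gamma2\operatorname{tr}(\beta^\top\Sigma\beta),\qquad\vartheta_i\ge\frac{\gamma}{2\,(\Sigma^{-1})_{ii}\,((\beta\beta^\top)^{-1})_{ii}}>0.\tag{3.2}$$

*Proof.* See Section A.2. ∎

The measure $\nu^i$ records where asset $i$ is traded. The *faces* of the no-trade region are
$$\mathcal F_i^\pm=\{x\in\partial NT:\ \partial_iu(x)=\pm1,\ |\partial_ju(x)|<1\text{ for }j\ne i\}.$$
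A *corner* is a point where $|\partial_iu|=1$ for at least two indices.

**Theorem 3.2.** *Under Assumption 2.1, $\rho(NT)=1$, the faces are smooth hypersurfaces, and $\nu^i$ is carried by $\mathcal F_i^+\cup\mathcal F_i^-$. In particular, the set of corners has $|\nu|$-measure zero.*

*Proof.* See Section A.3. ∎

Our main result follows from this.

**Theorem 3.3.** *Fix $\beta,\Sigma,\gamma$ satisfying Assumption 2.1. Uniformly over calendars with mesh $h\downarrow0$,*
$$\lambda(\mathcal T)=\lambda_0+\frac14\sum_{i=1}^m\vartheta_ih_i+o(h).\tag{3.3}$$
*In particular, if all spacings equal $h$, then whatever the starting dates,*
$$\lambda(\mathcal T)=\lambda_0+\frac\gamma8\operatorname{tr}(\beta^\top\Sigma\beta)\,h+o(h).\tag{3.4}$$

*Proof.* See Section A.4. ∎

The expansion also shows that the $\vartheta_i$ are determined by the market parameters. We do not claim that the error term is uniform in these parameters or in $m$.

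With optimal trade sizes, additional dates never hurt. A finite optimal frequency arises when dates are costly, for example because positions have to be reviewed.

**Corollary 3.4.** *Under Assumption 2.1, suppose each date of asset $i$ costs $\chi c_i$, where $c_i>0$. As $\chi\downarrow0$,*
$$\inf_{\mathcal T}\Big\{\lambda(\mathcal T)+\chi\sum_i\frac{c_i}{h_i}\Big\}=\lambda_0+\sum_i\sqrt{\chi c_i\vartheta_i}+o(\sqrt\chi).$$
*This is attained up to $o(\sqrt\chi)$ by $h_i=2\sqrt{\chi c_i/\vartheta_i}$, with arbitrary starting dates. If all assets share their dates and each date costs $\chi$, an asymptotically optimal spacing is*
$$h^*=\sqrt{\frac{8\chi}{\gamma\operatorname{tr}(\beta^\top\Sigma\beta)}}.$$

*Proof.* See Section A.4. ∎

## 4 Examples and Implications

In the original units, the dates of asset $i$ are $\Delta_i=\varepsilon^{2/3}h_i$ apart, and the first-order term in (3.3) is a loss of $\frac14\sum_i\vartheta_i\Delta_i$ per unit of time. The transaction cost cancels. It enters only through the requirement that $\Delta_i/\varepsilon^{2/3}$ be small.

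### 4.1 Single Asset

In the Black–Scholes model with volatility $\sigma$ and target weight $w^*\in(0,1)$, the first-order loss is $\frac\gamma8\sigma^4(w^*(1-w^*))^2\Delta$. There are no corners, so this case only needs the random walk computation in Lemma A.4 and a verification argument.

### 4.2 Two Risky Assets

Consider two Black–Scholes assets with equal means, volatility $\sigma$, correlation $\varrho\in(-1,1)$, and target weights $w^*\in(0,\frac12)$. By symmetry and (3.2),
$$\vartheta_1=\vartheta_2=\frac\gamma4\sigma^4(w^*)^2\big[(1-2w^*)^2(1+\varrho)^2+(1-\varrho)^2\big].$$
Take the parameters of [8]: mean $8\%$, volatility $16\%$ and $\gamma=5$. For $\varrho=0.3,0.6,0.9$, the first-order cost of a spacing of $\Delta$ years is $0.47\Delta$, $0.18\Delta$ and $0.19\Delta$ basis points per year.

The irrelevance of staggering relies on optimal trade sizes. If each asset is instead reset to its target, the discretization error contains the cross term $\gamma\Sigma_{12}(\beta\beta^\top)_{12}\,h/2$ for common dates. For alternating dates this term is halved.

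### 4.3 Many Risky Assets

In a Black–Scholes model with nonsingular $\Sigma$, Assumption 2.1 holds whenever all target weights are positive and sum to less than one. This includes the ten-asset example of [8].

For uncorrelated returns, $\vartheta_i=\frac\gamma2\Sigma_{ii}(\beta\beta^\top)_{ii}$. For exchangeable assets, the $\vartheta_i$ are equal. In general we have no closed form for the individual coefficients, but one solution of the unconstrained problem prices all fine calendars.

Asset-specific cost rates are covered by rescaling the coordinates. This leaves $\operatorname{tr}(\beta^\top\Sigma\beta)$ unchanged, so the coefficient in (3.4) is the same for all positive cost rates.

## A Proofs

### A.1 A Penalized Problem

Fix an even convex $\phi\in C^\infty(\mathbb R)$ with $\phi=0$ on $[-1,1]$, $\phi''>0$ elsewhere, and $\phi''=1$ outside $[-2,2]$. For small $\delta>0$, put $\Phi(y)=\delta^{-1}\sum_i\phi(y_i)$. Its convex conjugate satisfies $\Phi^*\ge\|\cdot\|_1$. Let
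$$u_\delta(x)=\inf_b\mathbb E_x\int_0^\infty e^{-\delta t}\big(q(X_t)+\Phi^*(b_t)\big)dt,\qquad dX=\beta\,dB-b\,dt.$$
This function is even and satisfies $0\le D^2u_\delta\le Q/\delta$. By dynamic programming [9] and Schauder estimates, it is a smooth solution of
$$\delta u_\delta=\mathcal Au_\delta+q-\Phi(\nabla u_\delta),\tag{A.1}$$
with derivatives of polynomial growth. Suppressing $\delta$, write
$$y=\nabla u_\delta,\quad H=D^2u_\delta,\quad b=\nabla\Phi(y),\quad\Lambda=D^2\Phi(y)=\operatorname{diag}(\Lambda_i),\quad k=H\Lambda H,$$
as well as $\mathcal L=\mathcal A-b\cdot\nabla$ and $U=1+u_\delta-u_\delta(0)$. Equation (A.1) and its derivatives give
$$\mathcal LU=\delta u_\delta-q-\Phi^*(b),\qquad\mathcal Ly=\delta y-f,\qquad\mathcal LH=\delta H-Q+k.\tag{A.2}$$
Until Section A.4, $X$ is the diffusion with generator $\mathcal L$, $Y=y(X)$, and constants do not depend on $\delta$.

**Lemma A.1.** *There are $R,A>0$ such that $U\ge|x|-R$ and, for each $a\in(0,1)$ and all sufficiently small $\delta$,*
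$$H_{ii}\le A\sqrt{(1-y_i^2)_++a}+aU.\tag{A.3}$$
*Moreover, $U$ is locally bounded uniformly in $\delta$, $|y|+|H|\le CU$, and*
$$\mathcal LU^n\le C_n-U^{n-1}(q+\|b\|_1),\qquad n\ge3.\tag{A.4}$$

*Proof.* The control $b=X$ gives $\delta u_\delta\le C+q/2$. By (A.1) and convexity, $\Phi(y)\ge q/2-C\ge1$ for $|x|\ge R$. Hence $|y|\ge1$ there, and following the gradient flow gives $U\ge|x|-R$. Since $\phi(t)\le(|t|-1)_+|\phi'(t)|$, it also follows that $\inf_{|x|\ge R}\|b\|_1\to\infty$ as $\delta\to0$.

Choose an even $C^2$ function $G$, nonincreasing in $|t|$, with $G(t)=A\sqrt{1+a-t^2}$ for $t^2\le1+a/2$ and $G(t)=A\sqrt a/2$ for $|t|\ge2$. If (A.3) fails, then $H_{ii}-G(y_i)-aU$ has a positive maximum over $x$ and $i$. At the maximum, (A.2) yields
$$\Lambda_iH_{ii}^2-\tfrac12G''(y_i)|\beta^\top He_i|^2+a(\tfrac q2+\|b\|_1)\le C+C|G'(y_i)|(1+|x|).$$
We exclude three cases.

- If $y_i^2\le1+a/2$ and $|x|\le R$, put $w=1+a-y_i^2$. Then $H_{ii}\ge A\sqrt w$, so $cA^3w^{-1/2}\le C+CAw^{-1/2}$. This is false for a large $A$ independent of $a$ and $\delta$.
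- If $y_i^2\le1+a/2$ and $|x|>R$, then $G''\le0$, so $\|b\|_1\le C_a$. This is false for small $\delta$.
- If $y_i^2>1+a/2$, then $\Lambda_i\ge c_a/\delta$ and $H_{ii}\ge A\sqrt a/2$. Maximality in $i$ gives $|He_i|^2\le H_{ii}\operatorname{tr}H\le C_aH_{ii}^2$. The inequality again fails for small $\delta$.

This proves (A.3). In particular $D^2U\le CU$, and Gronwall's lemma gives the local bound. By (A.1), $|y|^2\le C(U+q)\le CU^2$. Finally,
$$\mathcal LU^n\le nU^{n-1}(C-\tfrac q2-\|b\|_1)+C_nU^{n-2}(U+q),$$
which implies (A.4). ∎

By (A.4), $X$ has a stationary law $\rho_\delta$. We write $\mathbb E$ for the stationary expectation. Then
$$\mathbb E[U^n(1+\|b\|_1)]\le C_n,\qquad\sup_{t\le1}\mathbb E_x[U(X_t)^n]\le C_nU(x)^n.\tag{A.5}$$
We use two consequences without further comment. First, $\mathbb E[\mathcal Lg]=0$ if $g$ is smooth with derivatives of polynomial growth. Second, functions that are bounded by a fixed power of $U$ and tend to zero locally uniformly are negligible in the expectations (A.5).

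Since $|He_i|^2\le H_{ii}\operatorname{tr}H$, estimate (A.3) shows that $He_i\to0$ locally uniformly on $\{|y_i|\ge1\}$. Therefore
$$\sum_i\mathbb E\big[|b_i|\,|He_i|\big]\to0.\tag{A.6}$$

For $p\ge2$, let $g_p(t)=t|t|^{p-2}$, applied to vectors coordinatewise.

**Lemma A.2.** *The matrix $H$ is positive definite. There are $p_0\in(2,3)$ and $c>0$ such that, for $p\in[2,p_0]$ and $\xi\in\mathbb R^m$,*
$$g_p(\xi)\cdot Q\xi\ge c|\xi|^p,\qquad g_p(\xi)\cdot H\xi\ge c\sum_iH_{ii}|\xi_i|^p.\tag{A.7}$$
*Consequently, $|H_{ij}|^{p}\le2^pH_{ii}^{p-1}H_{jj}$.*

*Proof.* Start $X$ at $x$, solve $\dot\eta=-\Lambda H\eta$ with $\eta_0=\xi$, and put $\pi=H\eta$. By (A.2),
$$\dot\eta_i=-\Lambda_i\pi_i,\qquad d\pi=(\delta\pi-Q\eta)\,dt+d(\text{martingale}).\tag{A.8}$$
Applying this to $\eta\cdot\pi$ gives $\xi^\top H\xi\ge\mathbb E_x\int_0^\infty e^{-\delta t}\eta^\top Q\eta\,dt$. As $\Lambda H$ is bounded for fixed $\delta$, it follows that $H\ge c_\delta I$. It also follows that $\liminf_{t\to\infty} e^{-\delta t}\mathbb E_x|\eta_t|^2=0$.

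Let $\omega_i=\min(|\eta_i|,n)^{p-2}$ and $\bar\omega=\max_i\omega_i$. Since $t(1-t^{p-2})\le p-2$ on $[0,1]$, we have $|\omega_i\eta_i-\bar\omega\eta_i|\le(p-2)\bar\omega\|\eta\|_\infty$. For $p_0$ close to $2$, therefore,
$$\sum_i\omega_i\eta_i(Q\eta)_i\ge c'\bar\omega|\eta|^2.$$
With $n=\infty$, this is the first inequality in (A.7).

Now consider $M=\sum_i\omega_i(\eta_i\pi_i-cH_{ii}\eta_i^2)$. By (A.2), (A.8) and $k_{ii}\ge\Lambda_iH_{ii}^2$, its drift is at most
$$\delta M-c'\bar\omega|\eta|^2+c\sum_iQ_{ii}\omega_i\eta_i^2-\sum_i\omega_i\Lambda_i\big(\pi_i^2-cp|\pi_i|H_{ii}|\eta_i|+cH_{ii}^2\eta_i^2\big).$$
For small $c$ this is at most $\delta M$, so $e^{-\delta t}M_t$ is a supermartingale. Since $|M|\le C_{n,\delta}|\eta|^2$, we obtain $M_0\ge0$. Letting $n\to\infty$ proves (A.7).

For the last claim with $i\neq j$, take $\xi=e_j-\frac{H_{ij}}{2H_{ii}}e_i$. ∎

### A.2 Proof of Proposition 3.1

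*Step 1: The function $u$.* Along a sequence $\delta\to0$, we have $U-1\to u$ in $C^1_{\rm loc}$, and $\delta u_\delta$ converges locally uniformly to a constant $\bar\lambda$. By (A.1), $\Phi(y)$ is locally bounded, so $\|\nabla u\|_\infty\le1$. The rest of (i) follows from (A.1), with $\bar\lambda$ in place of $\lambda_0$. In particular, convexity gives $q\le\bar\lambda$ on $NT$.

Itô's formula for mollifications of $u$ shows that every strategy satisfies
$$\liminf_{T\to\infty}\frac1T\mathbb E\Big[\int_0^Tq(X_t)dt+\operatorname{Vol}_T\Big]\ge\bar\lambda.\tag{A.9}$$
The stationary diffusion has cost $\mathbb E[q+\|b\|_1]\le\mathbb E[\delta u_\delta]\to\bar\lambda$. Hence $\bar\lambda=\lambda_0$.

*Step 2: The measures.* By (A.5), we may assume $\rho_\delta\to\rho$ and $b\rho_\delta\to\nu$. The identity $\mathbb E[\mathcal L\varphi]=0$ and Step 1 give (ii). The identity $\mathbb E[\mathcal Lq]=0$ gives the sum in (3.2).

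We need one more measure. Testing with $(\operatorname{tr}H)^2$ gives $\mathbb E|\nabla\operatorname{tr}H|^2\le C$. Testing with $U\operatorname{tr}H$ then gives $\mathbb E[U\operatorname{tr}k]\le C$. So we may also assume
$$(\operatorname{tr}k)\,\rho_\delta\to\kappa\quad\text{weakly}.$$

Let $\theta\ge0$ be smooth and bounded, with bounded derivatives, and test with $\theta(y)\phi(y_i)/\delta$. The terms containing derivatives of $\theta$ vanish in the limit, by (A.6) and $\phi(y_i)/\delta\le(|y_i|-1)_+|b_i|$. Thus
$$\int\theta(\nabla u)f_i\,d\nu^i=\frac12\lim_{\delta\to0}\mathbb E\big[\theta(y)\Lambda_i|\beta^\top He_i|^2\big]\le C\int\theta(\nabla u)\,d\kappa.\tag{A.10}$$

*Step 3: The lower bound on $\vartheta_i$.* Let $N=\min\{\xi^\top H\xi:\xi_i=1\}$. The minimizer satisfies $H\xi=Ne_i$, and $N\le H_{ii}$. Freezing $\xi$ gives a function that touches $N$ from above. By (A.2),
$$\mathcal LN\le\delta N-1/(Q^{-1})_{ii}+\Lambda_iH_{ii}^2.$$
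Take expectations, use $|\beta^\top He_i|^2\ge H_{ii}^2/((\beta\beta^\top)^{-1})_{ii}$, and apply (A.10) with $\theta=1$. ∎

### A.3 Proof of Theorem 3.2

We use two classical facts about the obstacle problem. Suppose $v\ge0$ is locally Lipschitz, $F$ is smooth, and $\mathcal Av\le F$ with equality on $\{v>0\}$.

- The function $v$ belongs to $C^{1,1}_{\rm loc}$; see [10, Chapter 1].
- Near a free boundary point where $F>0$ and $\{v=0\}$ has positive density, the free boundary is smooth and $v$ is smooth up to it [3, 12].

We describe $\mathcal F_i^+$; the face $\mathcal F_i^-$ is symmetric.

**Lemma A.3.** *The face $\mathcal F_i^+$ is a smooth graph $\{x_i=g(x_{-i})\}$ over an open set, and $f_i>0$ on it. The points where $\partial_iu=1$ and $|\partial_ju|<1$ for $j\ne i$ form its epigraph.*

*Let $d$ be the signed distance to the face in the metric $(\beta\beta^\top)^{-1}$, positive on the epigraph. Near each compact part of the face,*
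$$|\beta^\top\nabla d|=1,\qquad1-\partial_iu=f_i\,d_-^2+O(d_-^3),\qquad s=\alpha\,d_+,\tag{A.11}$$
*where $\alpha>0$ is smooth and $\alpha\,\partial_id=f_i$ on the face.*

*Proof.* Put $v=1-\partial_iu$ and work in the open set where $\partial_iu>-1$ and $|\partial_ju|<1$ for $j\ne i$. On compact subsets and for small $\delta$, (A.2) gives $\mathcal A(1-y_i)=f_i-\delta y_i-H_{ii}b_i$ with $b_i\ge0$. So $v$ solves the obstacle problem with $F=f_i$.

Suppose $v(x)=0$ and $f_i(x)\le0$. Hopf's lemma, in a ball inside $\{f_i<0\}$ that touches $x$, gives $\nabla v(x)\ne0$. This is impossible at a minimum. Hence $f_i>0$ on $\{v=0\}$.

By convexity $-\partial_iv\ge0$, and $\mathcal A(-\partial_iv)=-Q_{ii}$ on $\{v>0\}$. For a smooth cutoff $\zeta$, the function $\mathcal A(\zeta\partial_jv)$ is bounded there. The maximum principle gives $|\zeta\partial_jv|\le-C\partial_iv$. The free boundary is thus locally a Lipschitz graph in direction $e_i$, and hence smooth.

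The gradient of a differentiable convex function is constant along any segment on which the function is affine. This gives the description of the epigraph. Finally, (A.11) follows from $\mathcal Av=f_i\mathbf 1_{\{v>0\}}$ and $\partial_is=f_i\mathbf 1_{\{v=0\}}$. ∎

*Proof of Theorem 3.2.* Classify the points outside $NT$ by the set $S=\{i:|\partial_iu|=1\}$, the signs of these derivatives, and the set $S_0=\{j\in S:f_j=0\}$. There are finitely many classes, and each is $\sigma$-compact. Fix a compact subset $\Gamma$ of one class. After reflecting coordinates, we may assume $\partial_iu=1$ on $\Gamma$ for $i\in S$.

Let $\Gamma_\delta$ be closed neighborhoods of $\Gamma$ that shrink to $\Gamma$ so slowly that
$$\rho_\delta(\Gamma_\delta)\to\rho(\Gamma),\qquad\mathbb E[\|b\|_1;\Gamma_\delta]\to|\nu|(\Gamma),\qquad\mathbb E[\operatorname{tr}k;\Gamma_\delta]\to\kappa(\Gamma).$$
Choose a smooth $\zeta\ge0$ that vanishes exactly on $\Gamma$ and equals $1$ outside a compact set. Define
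$$Z=\big((He_i)_{i\in S},\,(f_j)_{j\in S_0},\,\zeta\big),\qquad N=\sum_{i\in S}H_{ii}.$$
Then $Z\ne0$ everywhere, $Z\to0$ uniformly on $\Gamma_\delta$, and $\mathbb E|\mathcal LZ|\le C$. Let $D$ be the Jacobian of $Z$, and let $D^\perp=(I-ZZ^\top/|Z|^2)D$ be its nonradial part.

Steps 1–4 show that $\kappa$ does not charge corners. Steps 5 and 6 transfer this to $\nu$.

*Step 1: Linear algebra.* Consider a sequence of points along which $\delta$, $Z$ and $Hb$ tend to zero. We claim:

(a) $\liminf|D|>0$.

(b) If $|S|\ge2$ and $\liminf N/|Z|>0$, then $\liminf|D^\perp|>0$.

We may assume that the points converge to some $x\in\Gamma$. By (A.2), $\mathcal Ay_i\to-f_i(x)$. The matrix $D$ contains the blocks $D^2y_i$ for $i\in S$ and the nonzero rows $\nabla f_j$ for $j\in S_0$. This proves (a).

Suppose (b) fails. Along a subsequence, $Z/|Z|\to\hat Z$, $1/|D|\to t\in[0,\infty)$, and $D/|D|\to\hat Z\omega^\top$ for a unit vector $\omega$. Since $D^2y_i$ is symmetric, the limit of $He_i/|Z|$ equals $a_i\omega$ for a scalar $a_i$. Taking traces gives
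$$\tfrac12a_i|\beta^\top\omega|^2=-tf_i(x),\qquad i\in S.$$

The matrix $(a_i\omega_j)_{i,j\in S}$ is the limit of $H_{SS}/|Z|$, and it has rank one. By (A.7) with $p=2$, it dominates a positive multiple of its diagonal. It therefore has a single nonzero entry, say $a_i\omega_i$.

Pick $j\in S\setminus\{i\}$. Then $a_j=\omega_j=0$. Since $a_i\ne0$, we have $t>0$, and so $f_j(x)=0$. Thus $j\in S_0$, and the corresponding row shows that $t\nabla f_j$ is a multiple of $\omega$. Its $j$-th component gives $tQ_{jj}=0$, a contradiction.

*Step 2: Occupation estimates.* Testing with $(r^2+|Z|^2)^{1/2}$ gives
$$\mathbb E\Big[\frac{r^2|D|^2+|Z|^2|D^\perp|^2}{(r^2+|Z|^2)^{3/2}}\Big]\le C.$$
Hence $\mathbb E[|D|^2;|Z|\le r]\le Cr$. Letting $r\to0$ also gives $\mathbb E[|D^\perp|^2/|Z|]\le C$ and $\mathbb E\big|\mathcal L|Z|\big|\le C$.

By (A.6), $Hb\to0$ in probability. Claim (a) therefore yields, for small $r$,
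$$\limsup_{\delta\to0}\mathbb P(|Z|\le r)\le Cr.\tag{A.12}$$
In particular $\rho(\Gamma)=0$. This proves $\rho(NT)=1$.

From now on let $|S|\ge2$. Pass to a subsequence along which the law of $Z$ converges. By (b), for every $a>0$ the function $1/|Z|$ is integrable over $\{N>a|Z|\}$ under the limit law. The integral of $N$ over $\{N>a|Z|,\,|Z|\le r\}$ is thus $o(r^2)$. By (A.12), the rest of $\{|Z|\le r\}$ contributes at most $Car^2$. As $a$ is arbitrary,
$$\limsup_{\delta\to0}\mathbb E[N;|Z|\le r]=o(r^2)\qquad(r\downarrow0).\tag{A.13}$$

*Step 3: Short episodes.* Let $\mathcal N$ be a compact neighborhood of $\Gamma$ on which $|\partial_ju|<1$ for $j\notin S$. For small $\delta$, only assets in $S$ are traded in $\mathcal N$. The expected number of passages from $\Gamma_\delta$ to $\partial\mathcal N$ per unit of time is at most $C$. This follows from the upcrossing inequality for a smooth cutoff of $X$, because $\mathbb E|b|\le C$.

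Divide time into windows of length $\tau$. An *episode* starts whenever $X\in\Gamma_\delta$ and no episode is running. It stops at the end of the window or on reaching $\partial\mathcal N$, whichever comes first. Let $\mu(g)$ be the expected sum, per unit of time, of the values $g(X)$ at the ends of episodes. Then $\mu(1)\le1/\tau+C$, and $\mu\le\rho_\delta/\tau$ in the interior of $\mathcal N$.

Below, $o(1)$ refers to $\delta\to0$ with $\tau$ fixed, and $\overline{\lim}$ means $\limsup_{\tau\to0}\limsup_{\delta\to0}$.

Itô's formula on the episodes gives $\mu(|Z|)\le C+o(1)$. Splitting at $|Z|=\sqrt\tau$ and using (A.12), we obtain $\mu(1)\le C\tau^{-1/2}+o(1)$. The drift of $Y$ is bounded on $\mathcal N$, so (A.3) gives
$$\mu(N^2)\le C\sum_{i\in S}\mu(1-y_i)+o(1)\le C\tau\mu(1)+o(1)\le C\sqrt\tau+o(1).$$
Split at $|Z|=M\sqrt\tau$ and apply Cauchy–Schwarz to the upper part. For small $\tau$,
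$$\mu(N)\le\tau^{-1}\mathbb E[N;|Z|\le M\sqrt\tau]+CM^{-1/2}+o(1).$$
Since $M$ is arbitrary, (A.13) yields
$$\overline{\lim}\,\mu(N)=0.\tag{A.14}$$

*Step 4: $\kappa(\Gamma)=0$.* Fix $p\in(2,p_0)$, and put
$$G_p=\sum_{i\in S}\frac{|He_i|^p}{H_{ii}^{p-1}}.$$
Lemma A.2 with exponent $p_0$ gives $G_p\le CN^{1-p/p_0}$ on $\mathcal N$. So $G_p$ is bounded on $\mathcal N$ and tends to zero on $\Gamma_\delta$. We claim that
$$G_p(x)\le C\,\mathbb E_x[G_p(X_\sigma)+\sigma]\tag{A.15}$$
for every stopping time $\sigma$ no later than the exit from $\mathcal N$.

To see this, fix $i\in S$ and any $j$, and start (A.8) from $e_j-\frac{H_{ij}}{2H_{ii}}e_i$. Until $\sigma$, the vector $\xi=\eta-e_j$ is supported in $S$. The process $I=-g_p(\xi)\cdot\pi$ starts at $2^{-p}|H_{ij}|^p/H_{ii}^{p-1}$. Its drift is at least
$$\delta I+g_p(\xi)\cdot Q(e_j+\xi)\ge\delta I-C.$$
By (A.7) and Young's inequality,
$$I\le\sum_{l\in S}\big(|\xi_l|^{p-1}|H_{lj}|-cH_{ll}|\xi_l|^p\big)\le CG_p(X).$$
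Optional stopping for $e^{-\delta t}I_t+Ct$, summed over $i$ and $j$, proves (A.15).

Apply (A.15) from the end of each episode until $X$ is next in $\Gamma_\delta\cup\partial\mathcal N$. These time intervals are disjoint. Those ending on $\partial\mathcal N$ complete distinct passages from $\Gamma_\delta$. Hence $\mu(G_p)\le C+o(1)$.

Now define
$$F=\sum_{j=1}^mH_{jS}H_{SS}^{-1}H_{Sj}=\sum_{j=1}^m\max_{\xi\in\mathbb R^S}\big[H_{jj}-(e_j+\xi)^\top H(e_j+\xi)\big]\ge0.$$
At each maximizer, $H(e_j+\xi)$ vanishes on $S$, so $k(e_j+\xi)=0$ on $\mathcal N$. Freezing the maximizers gives a function that touches $F$ from below. By (A.2), $\mathcal LF\ge\operatorname{tr}k-\operatorname{tr}Q$ on $\mathcal N$. Itô's formula on the episodes therefore gives
$$\mathbb E[\operatorname{tr}k;\Gamma_\delta]\le\mu(F)+C\tau\mu(1).$$
By (A.7), $F\le CG_2\le C(M^2N+M^{2-p}G_p)$ for every $M>0$. With (A.14), we obtain $\kappa(\Gamma)\le CM^{2-p}$. Letting $M\to\infty$ shows that $\kappa$ does not charge the corners.

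*Step 5: $f_i=0$ at $|\nu^i|$-almost every corner.* Write $b_t=b(X_t)$ and
$$\ell(x)=\mathbb E_x\int_0^\tau(1-t/\tau)\,b_t\,dt.$$
Since $f$ is linear, (A.2) gives
$$f(x)-Q\ell(x)=\frac1\tau\mathbb E_x\int_0^\tau f(X_t)\,dt=\frac{y(x)-\mathbb E_xY_\tau}\tau+o(1).$$
Consequently,
$$\pm(f-Q\ell)_i\ge-o(1)\quad\text{where }\pm y_i\ge1-o(1).\tag{A.16}$$

Consider the event that $B$ and $Y$ oscillate by at most $\tau^{1/4}$ on $[0,2\tau]$. By (A.2) and (A.5), its complement has probability $O(\tau^n)$ for every $n$. Itô's formula for $U$ shows that $\operatorname{Vol}_1$ has bounded moments of all orders. Both statements hold under the stationary law, and under $\mathbb P_x$ locally uniformly in $x$. The complement therefore contributes $O(\tau^2)$ to the expected volumes and squared volumes below.

On the event itself, no $b_i$ changes sign, so $\operatorname{Vol}_\tau=\|L_\tau\|_1$. Hölder's inequality and $\mathbb E[\operatorname{Vol}_\tau]\le C\tau$ also give $\mathbb E[\operatorname{Vol}_\tau^2]\le C\tau^{7/8}$.

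Let $\theta\in C_c^\infty$ be nonnegative. By stationarity,
$$\mathbb E[\theta(y)\,b\cdot Q\ell]=\frac1\tau\mathbb E\iint_{0<t<t'<\tau}\theta(Y_t)\,b_t\cdot Qb_{t'}\,dt\,dt'=\frac1\tau\mathbb E[\theta(Y_0)q(L_\tau)]+O(\tau^{1/8}).$$
Multiply (A.16) by $\theta(y)|b_i|$, sum over $i$, and use (A.10). This gives
$$\overline{\lim}\,\frac1\tau\mathbb E[\theta(Y_0)\operatorname{Vol}_\tau^2]\le C\int\theta(\nabla u)\,d\kappa,\tag{A.17}$$
with $C$ independent of $\theta$. The same double integral bounds $\overline{\lim}\,\mathbb E[\theta(y)|b||\ell|]$ by the left side of (A.17).

By (A.16), $(f_ib_i)_-\le C|b||\ell|+o(1)|b|$. Combining this with (A.10), we obtain
$$\int\theta(\nabla u)\,|f_i|\,d|\nu^i|\le C\int\theta(\nabla u)\,d\kappa.$$
Let $\mathcal C$ be the set of points of $[-1,1]^m$ with at least two coordinates of modulus one. As $\theta\downarrow\mathbf 1_{\mathcal C}$, the right side tends to zero by Step 4. Hence $|\nu^i|(\Gamma)=0$ for $i\in S_1:=S\setminus S_0$.

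*Step 6: $|\nu|(\Gamma)=0$.* For $x\in\Gamma_\delta$, the vector $\ell(x)$ is within $O(\tau^2)$ of a nonnegative vector $\ell'$ supported in $S$. By (A.16), $(Q\ell')_j\le O(\tau^2)+o(1)$ for $j\in S_0$. Multiply by $\ell_j'$, sum over $S_0$, and use $Q>0$. This gives
$$\|\ell\|_1\le C\|\ell_{S_1}\|_1+O(\tau^2)+o(1)\quad\text{on }\Gamma_\delta.$$
Apply this at the first time $\sigma\ge0$ at which $X\in\Gamma_\delta$. The strong Markov property yields
$$\frac\tau2\,\mathbb E[\|b\|_1;\Gamma_\delta]\le C\,\mathbb E\Big[\int_\sigma^{2\tau}\|b_{S_1}(X_t)\|_1\,dt;\ \sigma\le\frac\tau2\Big]+O(\tau^2)+o(1).$$

Let $\mathcal N_r$ be the closed $r$-neighborhood of $\Gamma$, and let $\theta=1$ near $\mathcal C$. Suppose that $\sigma\le\tau/2$ and that the event of Step 5 occurs. For small $\tau$ and $\delta$, we then have $\theta(Y_0)=1$. Moreover, either $X$ stays in $\mathcal N_r$ on $[\sigma,2\tau]$, or $\operatorname{Vol}_{2\tau}\ge r/2$. By (A.17),
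$$|\nu|(\Gamma)\le C\sum_{i\in S_1}|\nu^i|(\mathcal N_r)+\frac Cr\int\theta(\nabla u)\,d\kappa.$$
Let $\theta\downarrow\mathbf 1_{\mathcal C}$ and then $r\downarrow0$. Step 5 gives $|\nu|(\Gamma)=0$.

*Step 7: Conclusion.* It remains to exclude the open epigraphs in Lemma A.3. There, $\rho=0$ and $\nu^j=0$ for $j\ne i$. So (3.1) says that $\partial_i\nu^i=0$ in the sense of distributions. These sets are unions of rays parallel to $e_i$, and $\nu^i$ is finite. Hence $\nu^i$ vanishes on them. ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

We first solve the problem near a flat face. Let $P_t$ be the one-dimensional Brownian semigroup.

**Lemma A.4.** *There are $z_0>0$, a continuous function $V\ge0$ vanishing on $[-z_0,\infty)$, and a solution $\Psi$ of $\partial_t\Psi=\frac12\Psi''+z_+$ on $[0,1]\times\mathbb R$ such that:*

*(i) $\Psi(0,z)=0$ for $z\ge0$, and $\Psi'(0,z)=z_-^2-V(z)$;*

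*(ii) $\Psi'$ and $\Psi''$ are bounded, and $\Psi'(t,z)\to\frac14$ as $z\to-\infty$, uniformly in $t$;*

*(iii) $\Psi(1,z)\ge\Psi(0,z)$, with equality for $z\le-z_0$.*

*Proof.* Let $\mathcal R$ be the renewal function of the ladder heights of the standard Gaussian random walk, extended by zero to $x<0$. Let $m_1,m_2$ be the first two ladder height moments. We use two known facts. First, $P_1\mathcal R=\mathcal R$ on $[0,\infty)$; see [1]. Second, as the ladder heights have a density and exponential moments, [19] gives
$$\mathcal R(x)=\frac x{m_1}+\frac{m_2}{2m_1^2}+O(e^{-cx}).$$

Put $v(x)=2m_1\int_{-\infty}^x\mathcal R$ and $z_0=m_2/(2m_1)$. This is Chernoff's constant $0.5826\ldots$ Then $v(x)=(x+z_0)^2+c_0+O(e^{-cx})$ for some $c_0$. The function $P_1v-v$ is constant on $[0,\infty)$, and letting $x\to\infty$ shows that the constant is $1$. On $(-\infty,0)$ it is increasing, hence at most $1$.

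To find $c_0$, note that $\int_{-\infty}^Mv'(P_1v-v)\,dx=v(M)$. Let $\xi$ be standard normal. By symmetry and integration by parts, the left side equals
$$\frac12\mathbb E\int_{M-|\xi|}^Mv'(x)\big(v(x+|\xi|)-v(M)\big)dx=(M+z_0)^2-\frac{\mathbb E[\xi^4]}{12}+o(1)$$
as $M\to\infty$. Thus $c_0=-\frac14$.

Set $V(z)=v(-z_0-z)$, define $\Psi(0,\cdot)$ by (i), and let $\Psi(t,\cdot)=P_t\Psi(0,\cdot)+\int_0^tP_r(z_+)\,dr$. Then (ii) holds. The function $\Psi(1,\cdot)-\Psi(0,\cdot)$ vanishes at $-\infty$ and has derivative $1-(P_1V-V)$. This gives (iii). ∎

For a given strategy, $\langle g\rangle$ denotes the limit of $\frac1T\mathbb E\int_0^Tg(t,X_t)dt$. The limit is taken along any sequence $T\to\infty$ on which all averages under consideration converge.

**Lemma A.5.** *Suppose $J(L^n)\to\lambda_0$. Let $g_n(t,x)$ be uniformly bounded, and suppose it converges to a bounded continuous $g(x)$, uniformly in $t$ and locally uniformly in $x\in NT$. Then $\langle g_n\rangle\to\int g\,d\rho$, where the average is computed for $L^n$.*

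*Proof.* Run the stationary diffusion $X^\delta$ of Section A.1, with trades $L^\delta$, using the same Brownian motion. Apply (A.9) to the average of the two strategies. The parallelogram identity gives
$$\langle q(X^n-X^\delta)\rangle\le2\big(J(L^n)+J(L^\delta)-2\lambda_0\big).$$
Hence the occupation measures of $X^n$ converge weakly to $\rho$. The claim follows because $NT$ is open and $\rho(NT)=1$. ∎

*Proof of Theorem 3.3.*

*Step 1: A test function.* Fix $\epsilon>0$. By Theorem 3.2, there is a compact subset $\mathcal K$ of the union of the faces with $|\nu|(\mathcal K^c)<\epsilon$. We write $C_0$ for constants that do not depend on $\mathcal K$.

We describe the construction for $\mathcal F_i^+$, in the notation of Lemma A.3. Take
$$\theta(x)=\theta_1(x_{-i})\,\theta_2\big((x_i-g(x_{-i}))/r\big),\qquad a=\theta\alpha.$$
Here $\theta_1,\theta_2$ are smooth, compactly supported and $[0,1]$-valued. The function $\theta_1$ equals $1$ near the projection of $\mathcal K\cap\mathcal F_i^+$, and $\theta_2$ is a fixed function with $\{\theta_2=1\}=[-1,1]$.

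Choose $r$ so small that (A.11) applies on $\operatorname{supp}\theta$ and the supports belonging to different faces are disjoint. Since $\alpha\,\partial_id=f_i$ on the face and $NT$ is bounded, we may also arrange that $|a\,\partial_id|+|d\,\partial_ia|\le C_0$.

Let $h_i\tau_i(t)\in(0,h_i]$ be the time until the next date of asset $i$, and put
$$\psi(t,x)=h_i^{3/2}a(x)\,\Psi(\tau_i(t),z),\qquad z=d(x)/\sqrt{h_i}.$$
Then $|\nabla\psi|\le Ch$, and $|\partial_i\psi|\le C_0h$ for small $h$. Between dates, differentiation gives
$$(\partial_t+\mathcal A)\psi=-a\,d_++h_iE,\qquad E=\Psi'\big(a\mathcal Ad+\nabla a^\top\beta\beta^\top\nabla d\big)+\sqrt{h_i}\,\Psi\,\mathcal Aa.$$
By Lemma A.4(ii), $E$ is bounded and converges to $\frac14\mathcal A(ad)$ locally uniformly in $NT$. For strategies whose costs tend to $\lambda_0$, Lemma A.5 and (3.1) therefore give
$$\langle E\rangle\to\frac14\int\mathcal A(ad)\,d\rho=\frac14\int\theta f_i\,d\nu^i.$$

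Let $W=u+\sum\psi$, where such sums run over all faces. Then
$$(\partial_t+\mathcal A)W+q=\lambda_0+\Big(s-\sum a\,d_+\Big)+\sum h_iE,\tag{A.18}$$
and for strategies whose costs tend to $\lambda_0$,
$$\Big|\sum h_i\langle E\rangle-\frac14\sum_{i=1}^m\vartheta_ih_i\Big|\le C_0\epsilon h+o(h).\tag{A.19}$$

Let $t$ be a date of asset $i$. For bounded $z$, (A.11) and Lemma A.4(i) give
$$1-\partial_iW(t-,x)=h_if_i\big[(1-\theta)z_-^2+\theta V(z)\big]+O(h^{3/2})\tag{A.20}$$
on $\operatorname{supp}\theta$. The left side vanishes for $z\ge0$. It is nonnegative for $z$ below a large negative constant, because $1-\partial_iu\ge cd_-^2$. All other gradient constraints on $u$ are strict on $\operatorname{supp}\theta$. Thus, on the dates of asset $i$,
$$|\partial_iW(t-,\cdot)|\le1+Ch^{3/2}\quad\text{on }\mathbb R^m.\tag{A.21}$$
Finally, by Lemma A.4(iii), $\psi(t,x)\ge\psi(t-,x)$, with equality if $z\le-z_0$.

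*Step 2: Lower bound.* Take a strategy that respects $\mathcal T$. We may assume $J\le\lambda_0+Ch$. Apply the Itô–Krylov formula to $W(t,X_t)$ between dates.

The bracket in (A.18) is nonnegative, and so are the jumps of $W$ in time. By (A.21), a trade lowers $W$ by at most $1+Ch^{3/2}$ times its volume. Hence
$$(1+Ch^{3/2})J\ge\lambda_0+\sum h_i\langle E\rangle.$$
By (A.19), $\lambda(\mathcal T)\ge\lambda_0+\frac14\sum_i\vartheta_ih_i-C_0\epsilon h-o(h)$.

*Step 3: An auxiliary strategy.* Let $\mathcal O$ be the union of the interiors of the sets $\{\theta=1\}$. Start $\tilde X$ at zero and make two kinds of trades.

- *Scheduled trades.* On a date of asset $i$, suppose $\tilde X$ lies in the support of $\theta$ for one of its faces, with $z>-z_0$. Then trade asset $i$ until $z=-z_0$.
- *Emergency trades.* Whenever $\tilde X$ reaches a point $x\notin NT\cup\mathcal O$, jump to a measurably selected minimizer $x'$ of $\|x-x'\|_1+(1+h^2)u(x')$.

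The first-order condition for $x'$ is
$$(1+h^2)\nabla u(x')\in\partial\|\cdot\|_1(x-x').$$
It follows that $\|\nabla u(x')\|_\infty=1/(1+h^2)$. So $x'$ lies in a compact subset of $NT$, and emergency trades do not accumulate. Minimality also gives
$$\|x-x'\|_1\le(1+h^2)\big(u(x)-u(x')\big).\tag{A.22}$$

As $h\to0$, every limit of such pairs spans a segment on which $u$ is affine. Hence $\nabla u(x)-\nabla u(x')\to0$ uniformly. Suppose that $x$ or $x'$ lies in the support of $\theta$ for a face of asset $i$. For small $h$, the first-order condition then forces $x_j=x_j'$ for $j\ne i$. An emergency trade therefore changes $\sum\psi$ by at most $C_0h$ times its volume.

Call a trade *regular* if it is scheduled and starts in $\mathcal O$. By (A.20), a regular trade lowers $W$ by at least $1-Ch^{3/2}$ times its volume. By (A.20) and (A.22), every other trade lowers $W$ by at least $1-C_0h$ times its volume.

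The bracket in (A.18) vanishes on $NT\cup\mathcal O$. After the scheduled trades, $W$ has no jumps in time. Let $v_1$ and $v_2$ be the average volumes of the regular and the remaining trades. Itô's formula gives
$$\langle q\rangle+v_1+v_2\le\lambda_0+\sum h_i\langle E\rangle+Ch^{3/2}v_1+C_0hv_2.\tag{A.23}$$
In particular, the cost tends to $\lambda_0$. By Lemma A.5 and (3.1), $v_1+v_2\to|\nu|(\mathbb R^m)$.

*Step 4: Almost all volume is regular.* For $\mathcal F_i^+$, take a smooth function
$$\varphi(x)=\varphi_1(x_{-i})\,\varphi_2(x_i-g(x_{-i}))$$
with compact support in the part of $\mathcal O$ belonging to this face. Require $0\le\varphi_1\le1$, with $\varphi_1=1$ on the projection of $\mathcal K\cap\mathcal F_i^+$. Require also $\varphi_2(0)=0$ and $\varphi_2'\le\varphi_2'(0)=1$. Add the analogous functions for the other faces.

A regular trade lowers $\varphi$ by at most its volume. The other scheduled trades have size $O(\sqrt h)$ and do not meet its support. An emergency trade starts outside $\mathcal O$. If it lands in $\operatorname{supp}\varphi$, its volume is bounded below, while $\varphi(x')=o(1)$ because $x'$ approaches the face.

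Itô's formula, Lemma A.5 and (3.1) now give
$$v_1\ge\langle\mathcal A\varphi\rangle-o(1)\ge|\nu|(\mathcal K)-o(1).$$
Hence $v_2\le\epsilon+o(1)$.

*Step 5: Upper bound.* On each date of asset $i$, execute the net amount of that asset which the auxiliary strategy has traded since the previous date. This strategy respects $\mathcal T$ and has no larger volume.

Its displacement is $\tilde X+\Delta$, where $\Delta$ consists of postponed emergency trades. Each is postponed by at most $h$, so the long-run average of $\mathbb E|\Delta|$ is at most $h(\epsilon+o(1))$.

Since $\tilde X$ stays in a fixed ball, $|\Delta^i|$ is at most $C_0$ plus the modulus of the increment of $(\beta B)^i$ since the last date of asset $i$. Therefore $\mathbb E|\Delta|^2\le C_0\mathbb E|\Delta|+O(h^2)$. The postponement thus costs at most $C_0\epsilon h+o(h)$. With (A.19) and (A.23), we obtain
$$\lambda(\mathcal T)\le\lambda_0+\frac14\sum_i\vartheta_ih_i+C_0\epsilon h+o(h).$$
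Since $\epsilon$ is arbitrary, (3.3) follows. Formula (3.4) follows from (3.2). ∎

*Proof of Corollary 3.4.* By (3.2) and (3.3), there is $h_0>0$ such that $\lambda(\mathcal T)\ge\lambda_0+ch$ for $h\le h_0$. A coarser calendar can be subdivided into one with mesh in $[h_0/2,h_0]$, and subdivision does not increase $\lambda$.

Calendars whose total cost is $\lambda_0+O(\sqrt\chi)$ therefore have mesh $O(\sqrt\chi)$. On them the error in (3.3) is $o(\sqrt\chi)$. It remains to minimize $\vartheta_ih_i/4+\chi c_i/h_i$ for each $i$. For common dates, use (3.4) in the same way. ∎
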